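# SHARP ITERATION BOUNDS FOR A LINESEARCH METHOD THAT SELECTS BETWEEN NEWTON-TYPE AND NEGATIVE CURVATURE DIRECTIONS

Claude

*Autonomous unpublished manuscript*

The adaptive linesearch algorithm of Gould, Lucidi, Roma and Toint compares a gradient-related direction with a unit direction of negative curvature, and searches along one of them. We show that in the worst case this comparison costs a factor $1/\varepsilon$ relative to steepest descent.

For functions bounded below with Lipschitz gradient and Hessian, the algorithm reduces the gradient norm to $\varepsilon$ in $O(\varepsilon^{-3})$ iterations. This order is attained, with exact leftmost eigenvectors and the published initial steplength rule, by functions of three variables whose derivatives of each order at least two are bounded independently of $\varepsilon$.

For a fixed analytic function with a compact level set the bound becomes $O(\varepsilon^{-(3-1/\theta)})$, where $\theta\in(1/2,1)$ is a Łojasiewicz exponent. For $\theta=1-1/p$, $p=3,4,\dots$, an explicit polynomial attains it from an open set of starting points. This second example uses exact linesearches, and parameters in a range that contains the published values.

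Finally, measuring the negative curvature direction at length $\min\{1,\|g\|\}^\nu$, $0\le\nu<1$, changes the sharp exponent in the Lipschitz class to $\max\{2,3-3\nu\}$.

*Keywords:* Linesearch algorithms; Negative curvature; Worst-case complexity; Lower bounds; Łojasiewicz inequality

## 1. INTRODUCTION

This paper concerns the cost of finding an approximately stationary point of the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1.1}$$

We write $g$ and $H$ for the gradient and Hessian of $f$, and $f_k,g_k,H_k$ for the values at the iterate $x_k$. The cost is measured by

$$N(\varepsilon)=\min\{k:\|g_k\|\le\varepsilon\}.$$

Linesearch methods that use negative curvature usually compute a Newton-type direction $s_k$ and a negative curvature direction $d_k$. The classical methods [10, 11] combine the two. Gould, Lucidi, Roma and Toint [8] proposed instead to normalize $d_k$, compare the rates at which the quadratic model decreases, and keep only the better direction. They proved that all limit points are second-order critical and reported good numerical results. A related selection strategy appears in [12]. We are not aware of a complexity analysis of the algorithm of [8].

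Much is known about other methods. Steepest descent needs $O(\varepsilon^{-2})$ iterations, and Cartis, Gould and Toint [4, 6] showed that this order is sharp and that Newton's method can be as slow. The methods of Curtis and Robinson [7] and of Royer and Wright [13] use negative curvature and achieve $O(\varepsilon^{-2})$ or better. A MINRES-based method is analysed under the Łojasiewicz inequality in [15].

The order $\varepsilon^{-3}$ is familiar from a different task, that of bringing the leftmost Hessian eigenvalue above $-\varepsilon$. A slow example for that task is given in [5], but its fourth derivative is unbounded. When the fourth derivative is bounded, curvature $-\varepsilon$ can be converted into a decrease of order $\varepsilon^2$ rather than $\varepsilon^3$ [3, 14].

One might therefore expect a method that picks the better of two directions, and may step forward along $d_k$, to be no slower than steepest descent, at least on very smooth functions. We show that this is false. Standard arguments give the following upper bounds, and our contribution is that those for the algorithm of [8] are attained.

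| Setting | Steepest descent | Algorithm of [8] | Attained in |
|---|---|---|---|
| Lipschitz $g$ and $H$ | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-3})$ | Theorem 6.1, $n=2$ |
| Bounded derivatives of each order $\ge2$ | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-3})$ | Theorem 4.1, $n=3$ |
| Fixed analytic $f$, compact level set, exponent $\theta>1/2$ | $O(\varepsilon^{-(2-1/\theta)})$ | $O(\varepsilon^{-(3-1/\theta)})$ | Theorem 5.1, $n=3$, $\theta=1-1/p$, exact linesearch |

The first lower bound is a simple adaptation of the idea of [5]. The other two need a different mechanism, because $f$ can no longer oscillate on the scale of a step. The iterates travel round a triangle of size $\varepsilon$ on which $f$ is essentially cubic. A weak coupling tilts the leftmost eigenvector out of the plane of the triangle, so that each step lowers a third variable by an amount of order $\varepsilon^2$ on average. The gradient points almost along this third variable, yet the test never selects $s_k$.

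Section 2 recalls the algorithm and Section 3 proves the upper bounds. The two main examples occupy Sections 4 and 5. In Section 6 we determine how the normalization of $d_k$ must change if the order of steepest descent is to be recovered.

## 2. THE ADAPTIVE LINESEARCH ALGORITHM

The directions are always subject to the following requirements.

CONDITION 1 *For fixed $c_1,c_2>0$, we have $g_k^Ts_k\le-c_1\|g_k\|^2$ and $\|s_k\|\le c_2\|g_k\|$.*

CONDITION 2 *The vector $d_k$ is zero or has unit norm, and $g_k^Td_k\le0$, $d_k^TH_kd_k\le0$.*

Second-order convergence needs in addition that

$$d_k^TH_kd_k\le c_3\lambda_{\min}(H_k)+\eta(\|g_k\|), \tag{2.1}$$

where $c_3\in(0,1)$, $\eta\ge0$ and $\eta(t)\to0$ as $t\to0$. We call the directions $d_k$ *exact* if $d_k=0$ when $H_k$ is positive semidefinite, and $d_k$ is a unit eigenvector for $\lambda_{\min}(H_k)$ otherwise. Exact directions satisfy (2.1).

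Fix $\beta\in(0,1)$, $\mu\in(0,1/2)$ and $\tau>0$. A steplength $t$ along a direction $e$ is *acceptable* if

$$f(x_k+te)\le f_k+\mu\left(t\,g_k^Te+\tfrac12t^2\min\{0,e^TH_ke\}\right). \tag{2.2}$$

We state the algorithm with one extra parameter $\nu\in[0,1)$. The method of [8] is the case $\nu=0$, and the values used there are $\beta=1/2$, $\mu=10^{-3}$, $\tau=2$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Compute $s_k$ and $d_k$, and put $\rho_k=\min\{1,\|g_k\|\}^\nu$. Perform Step 3 if $d_k=0$ or

$$\frac{g_k^Ts_k}{\|s_k\|}\le\tau\left(g_k^Td_k+\tfrac12\rho_k\,d_k^TH_kd_k\right), \tag{2.3}$$

and Step 4 otherwise. Then increase $k$ and return to Step 1.

**Step 3.** Set $x_{k+1}=x_k+\alpha_ks_k$, where $\alpha_k$ is the first acceptable number among $1,\beta,\beta^2,\dots$

**Step 4.** Choose $\sigma_k>0$. If it is not acceptable along $d_k$, multiply it by $\beta$ until it is. If it is acceptable, divide it by $\beta$ for as long as the result remains acceptable. Call the outcome $\alpha_k$ and set $x_{k+1}=x_k+\alpha_kd_k$.

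The bracket in (2.3) is the change of the quadratic model per unit length over the step $\rho_kd_k$. The left-hand side is at least $-\|g_k\|$. Hence Step 4 is performed, whatever $s_k$ may be, as soon as

$$\|g_k\|<\tfrac12\tau\rho_k\,|d_k^TH_kd_k|. \tag{2.4}$$

Our upper bounds allow any $\sigma_k$. The lower bounds use one of two rules.

* **Rule G.** Each $\sigma_k$ is either a prescribed constant $\sigma>0$ or the steplength found at an earlier execution of Step 4. This includes the choice made in [8].
* **Rule E.** Each $\sigma_k$ is a global minimizer of $f(x_k+td_k)$ over $t\ge0$.

## 3. UPPER BOUNDS

In this section $f$ is bounded below. We also assume that $\|H\|\le L_1$ and that $H$ is $L_2$-Lipschitz on the set of points within distance one of $\Omega_0=\{x:f(x)\le f_0\}$. Put

$$q=\max\{2,\,3-3\nu\}.$$

LEMMA 3.1 *There is a constant $c>0$, depending only on $L_1,L_2,c_1,c_2,\beta,\mu,\tau$, such that*

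$$f_k-f_{k+1}\ge c\min\{1,\|g_k\|\}^q. \tag{3.1}$$

*In Step 3 the exponent $q$ may be replaced by 2. In Step 4 we also have $f_k-f_{k+1}\ge c\min\{1,|d_k^TH_kd_k|\}^3$.*

*Proof* Let $\gamma=|g_k^Ts_k|/\|s_k\|$, so that $\gamma\ge(c_1/c_2)\|g_k\|$.

Consider Step 3. If $\alpha_k=1$, the decrease is at least $\mu c_1\|g_k\|^2$. Otherwise $t=\alpha_k/\beta$ is not acceptable. If $t\|s_k\|\le1$, Taylor's theorem then gives

$$(1-\mu)\gamma<\tfrac12(1+\mu)L_1t\|s_k\|.$$

So in all cases $t\|s_k\|\ge\min\{1,\gamma/(2L_1)\}$, and the decrease is at least $\mu\beta\gamma\min\{1,\gamma/(2L_1)\}$.

Consider Step 4, and put $a=|g_k^Td_k|$ and $l=|d_k^TH_kd_k|$. Here $t=\alpha_k/\beta$ is never acceptable. If $t\le1$, it follows that

$$(1-\mu)\left(at+\tfrac12lt^2\right)<\tfrac16L_2t^3,$$

whence $t^2>3a/L_2$ and $t>3l/(2L_2)$. Whether or not $t\le1$, we obtain

$$f_k-f_{k+1}\ge\mu\left(\beta ta+\tfrac12\beta^2t^2l\right)\ge c'\left(\min\{1,a\}^{3/2}+\min\{1,l\}^3\right).$$

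Since (2.3) fails, either $a>\gamma/(2\tau)$ or $l>\gamma/(\tau\rho_k)$. Each alternative gives (3.1). ∎

THEOREM 3.2 *Under the assumptions of this section the following hold.*

(i) *For $0<\varepsilon\le1$, we have $N(\varepsilon)\le c^{-1}(f_0-\inf f)\,\varepsilon^{-q}$.*

(ii) *Suppose that the run is infinite, let $f_*=\lim f_k$, and suppose that for some $c_4>0$ and $\theta\in(1/2,1)$*

$$\|g_k\|\ge c_4(f_k-f_*)^\theta\quad\text{for all large }k. \tag{3.2}$$

*Then $N(\varepsilon)=O(\varepsilon^{-(q-1/\theta)})$.*

(iii) *If (2.1) holds, every limit point of an infinite run is second-order critical.*

*If $d_k=0$ for all $k$, then (i) and (ii) hold with $q=2$.*

*Proof* Summing (3.1) proves (i), and shows that $g_k\to0$ in an infinite run.

For (ii), let $D_k=f_k-f_*$. For large $k$ we have $D_k-D_{k+1}\ge c'D_k^{q\theta}$, with $q\theta>1$. By convexity,

$$D_{k+1}^{1-q\theta}-D_k^{1-q\theta}\ge(q\theta-1)c',$$

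so that $D_k=O(k^{-1/(q\theta-1)})$. Summing (3.1) from $k$ to $2k-1$ now gives

$$\min_{j<2k}\|g_j\|\le\left(\frac{D_k}{ck}\right)^{1/q}=O\left(k^{-\theta/(q\theta-1)}\right),$$

which is (ii).

For (iii), suppose that $\lambda_{\min}(H)<0$ at a limit point. By (2.1), $|d_k^TH_kd_k|$ stays away from zero along a subsequence. Since $\nu<1$ and $g_k\to0$, (2.4) eventually holds on that subsequence. Lemma 3.1 then yields infinitely many decreases of a fixed size, which is impossible.

The last assertion follows from the estimate for Step 3. ∎

The argument for (ii) is the usual one; see [2]. Łojasiewicz's inequality [9] (see also [1]) states that an analytic $f$ satisfies $\|g(x)\|\ge c_4|f(x)-f(\bar x)|^\theta$ near any point $\bar x$, for some $c_4>0$ and $\theta<1$. If $\Omega_0$ is compact, a finite covering of $\{f=f_*\}$ therefore gives (3.2) for some $\theta\in(1/2,1)$. On such a function steepest descent needs $o(\varepsilon^{-1})$ iterations, and the algorithm of [8] needs $o(\varepsilon^{-2})$.

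## 4. A SLOW HELIX

We now show that no amount of smoothness improves the exponent in Theorem 3.2(i) for the algorithm of [8].

THEOREM 4.1 *Let $\nu=0$, and let $\beta,\mu,\tau,\sigma$ be any admissible values. There are positive constants $c,M_0,M_2,M_3,\dots$ with the following property. For every sufficiently small $\varepsilon>0$ there are a coercive $f\in C^\infty(\mathbb R^3)$ and a point $x_0$ such that*

$$f(x_0)-\inf f\le M_0,\qquad \sup_{\mathbb R^3}\|\nabla^jf\|\le M_j\quad(j\ge2),$$

*and the algorithm with exact directions $d_k$ and Rule G has*

$$N(\varepsilon)\ge c\,\varepsilon^{-3}$$

*for every choice of the directions $s_k$. If $\beta\le1/2$, the function can be chosen so that the same is true under Rule E.*

We identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ and work with a twisted monkey saddle,

$$F(w,z)=\tfrac16\operatorname{Re}\left(e^{-ibz}w^3\right)+\tfrac h4|w|^2+\zeta hz. \tag{4.1}$$

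Here $b>0$ is fixed, $h>0$ is small, and $\zeta$ lies in a fixed compact subset of $(0,\infty)$. With $\omega=e^{2\pi i/3}$, the screw motions

$$S_\delta(w,z)=\left(\omega e^{-ib\delta/3}w,\ z-\delta\right)$$

are isometries and satisfy

$$F\circ S_\delta=F-\zeta h\delta. \tag{4.2}$$

It is therefore enough to find one eigenvector step that coincides with a screw motion.

LEMMA 4.2 *Let $e^{-ibz_0}=1$. For small $h$ there are a point $x_0=(w_0,z_0)$ with $|w_0|=O(h)$, a unit vector $d=(v,u)$ and a number $\delta$, all independent of $\zeta$, such that*

$$x_0+\sqrt3\,h\,d=S_\delta x_0,\qquad u=-\tfrac b2h+O(h^2),\qquad\delta=\tfrac{\sqrt3}2bh^2+O(h^3). \tag{4.3}$$

*The leftmost eigenvalue of $\nabla^2F(x_0)$ is simple and $d$ is an eigenvector for it. Moreover $\|\nabla F(x_0)\|=\zeta h+O(h^2)$, and $\phi(t)=F(x_0+td)$ satisfies*

$$\phi'(0)=-\tfrac{\zeta b}2h^2+O(h^3),\qquad\phi''(0)=-\tfrac h2+O(h^2),\qquad\phi'''(t)=\tfrac{\sqrt3}2+O(h), \tag{4.4}$$

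*the last estimate being uniform on bounded intervals of $t$.*

*Proof* At the point $(h\xi,z_0)$, the matrix $h^{-1}\nabla^2F$ has the quadratic form

$$(v,u)\mapsto\operatorname{Re}(\xi v^2)+\tfrac12|v|^2+bhu\operatorname{Im}(\xi^2v)-\tfrac16b^2h^2u^2\operatorname{Re}(\xi^3). \tag{4.5}$$

This form does not involve $\zeta$ and is smooth in $(\xi,h)$, also at $h=0$. There its eigenvalues are $\frac12-|\xi|$, $0$ and $\frac12+|\xi|$. Put $\xi_*=e^{-2\pi i/9}$ and $v_*=e^{5\pi i/6}\xi_*$. Then

$$\xi_*v_*^2=-1,\qquad\xi_*^2v_*=e^{i\pi/6},\qquad v_*^3=e^{-i\pi/6},\qquad\sqrt3\,v_*=(\omega-1)\xi_*. \tag{4.6}$$

At $(\xi,h)=(\xi_*,0)$ the leftmost eigenvalue is thus $-\frac12$, it is simple, and $(v_*,0)$ is an eigenvector. Let $(v,u)(\xi,h)$ be the smooth continuation of this unit eigenvector. With $\delta=-\sqrt3hu$, the first equation in (4.3) becomes

$$\xi+\sqrt3\,v(\xi,h)-\omega\,e^{ibh\,u(\xi,h)/\sqrt3}\,\xi=0. \tag{4.7}$$

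By (4.6) this holds at $(\xi_*,0)$.

When $h=0$, the number $\xi v^2$ is real and negative, so $\arg v+\frac12\arg\xi$ is locally constant. The derivative of the left-hand side of (4.7) at $(\xi_*,0)$ in the direction $\xi_*\kappa$, $\kappa\in\mathbb C$, is therefore

$$(1-\omega)\,\xi_*\left(\kappa+\tfrac i2\operatorname{Im}\kappa\right).$$

This is an invertible real-linear function of $\kappa$. The implicit function theorem gives a solution $\xi=\xi_*+O(h)$ of (4.7), with $v=v_*+O(h)$. We set $w_0=h\xi$.

The last row of the eigenvalue equation for (4.5) reads

$$\tfrac12bh\operatorname{Im}(\xi^2v)+O(h^2)u=\left(-\tfrac12+O(h)\right)u.$$

Since $\operatorname{Im}(\xi_*^2v_*)=\frac12$, this gives the stated values of $u$ and $\delta$. Next,

$$\phi'(0)=\tfrac12h^2\operatorname{Re}\left(\xi^2v+\bar\xi v\right)+u\left(\zeta h+O(h^3)\right),$$

and the first term is $O(h^3)$ because $\cos(\pi/6)+\cos(5\pi/6)=0$. The value $\phi''(0)$ is the leftmost eigenvalue.

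Along the ray the exponential in (4.1) equals $e^{-ibut}=1+O(h)$, and each of its derivatives in $t$ is $O(h)$. Hence $\phi'''(t)=\operatorname{Re}(v_*^3)+O(h)$. The estimate of the gradient is immediate from (4.1). ∎

*Proof of Theorem 4.1* Choose $A>0$ such that

$$(1-\mu)(\beta+A\beta^2)<1<(1-\mu)(1+A). \tag{4.8}$$

Any $A$ with $1<(1-\mu)(1+A)<1/\beta$ will do. If $\beta\le1/2$, then $A=1$ satisfies (4.8), and we take this value. Put $b=4\sqrt3A/\tau$.

If $\beta>1/2$, let $\zeta=\tau/8$. If $\beta\le1/2$, note that by (4.4)

$$\phi'(\sqrt3h)=h^2\left(\tfrac{\sqrt3}4-\tfrac{\zeta b}2+O(h)\right),$$

and that the left-hand side is affine in $\zeta$. We may therefore choose $\zeta=\tau/8+O(h)$ so that $\phi'(\sqrt3h)=0$. In both cases $\zeta b/2=\sqrt3A/4+O(h)$.

*The function.* Fix a smooth $\chi:\mathbb C\to[0,1]$ equal to 1 for $|w|\le\sigma+1$ and to 0 for $|w|\ge\sigma+2$. Fix also a smooth convex $\psi$ with

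$$\psi(z)=z\quad(z\ge0),\qquad\psi'(z)=-1\quad(z\le-1). \tag{4.9}$$

Let $h$ be the smallest number of the form $\sigma\beta^j/\sqrt3$ with $\tau h/16\ge\varepsilon$. Then $h<16\varepsilon/(\tau\beta)$. Define

$$f(w,z)=\tfrac16\chi(w)\operatorname{Re}\left(e^{-ibz}w^3\right)+\tfrac h4|w|^2+\zeta h\,\psi(z).$$

Take $x_0$ from Lemma 4.2, with $1/h\le z_0\le1/h+2\pi/b$. The function $f$ is coercive. Since $b$, $\chi$ and $\psi$ do not depend on $\varepsilon$, the required constants $M_0,M_2,M_3,\dots$ exist.

*The iterates.* We claim that $x_{k+1}=S_\delta x_k$ whenever $x_k=S_\delta^kx_0$ and $z_0-k\delta\ge1$. Near such a point $f=F$. By (4.2) and $\phi'(0)<0$, the exact direction $d_k$ is unique and is the image of $d$ under the linear part of $S_\delta^k$. Furthermore

$$f(x_k+td_k)-f_k=\phi(t)-\phi(0)\qquad(0\le t\le\sigma).$$

We have $\|g_k\|=\tau h/8+O(h^2)$ and $\frac12\tau|d_k^TH_kd_k|=\tau h/4+O(h^2)$. Thus $\|g_k\|>\varepsilon$, and (2.4) forces Step 4.

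Write $t=\sqrt3hr$. By (4.4), the linear term, the quadratic term and the Lagrange remainder in the expansion of $\phi(t)-\phi(0)$ are

$$-\tfrac34Ah^3r,\qquad-\tfrac34h^3r^2,\qquad\tfrac34h^3r^3,$$

each up to a factor $1+O(h)$, uniformly for $0<t\le\sigma$. So $t$ is acceptable exactly when

$$(1-\mu)\left(Ar^{-2}+r^{-1}\right)\ge1+O(h).$$

By (4.8), the steplength $\sqrt3h$ is acceptable and no $t\in[\sqrt3h/\beta,\sigma]$ is. Since $\sqrt3h=\sigma\beta^j$, Step 4 returns $\alpha_k=\sqrt3h$ both from $\sigma_k=\sigma$ and from $\sigma_k=\sqrt3h$. With (4.3), this proves the claim under Rule G.

*Rule E.* Let $\beta\le1/2$. On $[0,\sigma]$ the function $\phi'$ is strictly convex, negative at 0 and zero at $\sqrt3h$. Hence $\sqrt3h$ is the unique minimizer on this interval.

For $t\ge\sigma$, the first term of $f(x_k+td_k)$ is nonnegative. Indeed, where $\chi\neq0$ we have $t\le\sigma+3$, and the factor multiplying $\chi$ is $\sqrt3t^3/12+O(h)$. Using $|\psi'|\le1$, we find

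$$f(x_k+td_k)-f_k\ge\tfrac18ht^2-O(h^2t)-O(h^3)>0\qquad(t\ge\sigma).$$

Rule E therefore gives $\sigma_k=\sqrt3h$, and the claim holds again.

Finally, $N(\varepsilon)\ge(z_0-1)/\delta$. By (4.3) this is at least a constant times $h^{-3}$, and hence at least $c\,\varepsilon^{-3}$. ∎

In this example $g_k^Td_k\ne0$, so $d_k$ lies in the Krylov space generated by $H_k$ and $g_k$. The Lanczos process started from $g_k$, as in [8], returns $d_k$ when it is run to completion, which takes at most three steps.

The example also shows why the benefit of a bounded fourth derivative found in [3, 14] is lost. That benefit may require a step along $-d_k$, on which $f$ first increases. The sign requirement in Condition 2 excludes such a step, and exact minimization along $+d_k$ is no substitute.

## 5. A SLOW POLYNOMIAL

The function of Section 4 depends on $\varepsilon$, and we have made no claim that its helix is stable. We now give a single polynomial on which slow convergence persists forever and occurs from an open set.

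For $w=(x,y)\in\mathbb R^2$ let

$$C(w)=\tfrac16\left(7x^3-15xy^2+7y^3\right),\qquad Q=\begin{pmatrix}0&335\\335&-426\end{pmatrix},\qquad\ell=\begin{pmatrix}-18413/2\\9264\end{pmatrix},$$

and define the cubic form

$$P(w,h)=C(w)+\tfrac12h\,w^TQw+h^2\ell^Tw.$$

For an integer $p\ge3$ put

$$f(w,z)=\frac\tau p\,z^p+P(w,z^{p-1})+\left(\|w\|^2+z^{2p-2}\right)^2. \tag{5.1}$$

The last term dominates at infinity, so $f$ is coercive. We write $a\asymp b$ when $a/b$ stays between two positive constants.

THEOREM 5.1 *Let $\nu=0$, $\beta\le1/2$, $\mu<4/9$, $\tau>0$ and $\theta=1-1/p$. The polynomial (5.1) satisfies $\|g\|\ge c|f|^\theta$ near the origin for some $c>0$. There is a nonempty open set of starting points from which the algorithm with exact directions $d_k$ and Rule E converges to the origin, for every choice of the $s_k$, with*

$$\|g_k\|\asymp k^{-(p-1)/(2p-3)}\quad(k\to\infty),\qquad N(\varepsilon)\asymp\varepsilon^{-(3-1/\theta)}\quad(\varepsilon\to0).$$

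We first study a planar map and then show that it governs the algorithm as $z\downarrow0$.

### 5.1. An Attracting Triangle

For $\xi=(x,y)$ define

$$K(\xi)=\nabla^2C(\xi)+Q=\begin{pmatrix}7x&335-5y\\335-5y&7y-5x-426\end{pmatrix},$$

together with $E(\xi)=\nabla C(\xi)-\ell$ and $m(\xi)=Q\xi+2\ell$. For $v\in\mathbb R^2$ let

$$\begin{aligned}\varphi_{\xi,v}(r)&=P(\xi+rv,1)-P(\xi,1)-r\,m(\xi)^Tv\\&=r\,E(\xi)^Tv+\tfrac12r^2\,v^TK(\xi)v+r^3C(v).\end{aligned} \tag{5.2}$$

Direct substitution gives the following data, where $\varphi_j=\varphi_{\xi_j,u_j}$.

| $j$ | $\xi_j$ | $(K_{11},K_{12},K_{22})$ | Eigenvalues | $u_j$ | $2E(\xi_j)$ | $\varphi_j'(r)$ |
|---|---|---|---|---|---|---|
| 1 | $(-11,67)$ | $(-77,0,98)$ | $-77,\ 98$ | $(1,0)$ | $(-3185,20265)$ | $\frac72(r-35)(r+13)$ |
| 2 | $(24,67)$ | $(168,0,-77)$ | $-77,\ 168$ | $(0,1)$ | $(0,-3185)$ | $\frac72(r-35)(r+13)$ |
| 3 | $(24,102)$ | $(168,-175,168)$ | $-7,\ 343$ | $(-1,-1)$ | $(-29575,29820)$ | $\frac12(r-35)(r+7)$ |

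Each $u_j$ is a leftmost eigenvector of $K(\xi_j)$, and $\xi_j+35u_j=\xi_{j+1}$, with indices taken modulo 3. Integrating the last column gives

$$\frac{\varphi_j(35)}{35\varphi_j'(0)+\frac12 35^2\varphi_j''(0)}=\frac{37}{72},\ \frac{37}{72},\ \frac49\quad(j=1,2,3),\qquad\varphi_j(r)>0\quad(r\ge70). \tag{5.3}$$

The values of $P$ in (5.2) cancel round the triangle, so that

$$\sum_{j=1}^3m(\xi_j)^T(\xi_{j+1}-\xi_j)=-\sum_{j=1}^3\varphi_j(35)>0. \tag{5.4}$$

For $\xi$ near $\xi_j$, let $\lambda(\xi)<-6$ be the leftmost eigenvalue of $K(\xi)$, and let $v(\xi)$ be its unit eigenvector near $u_j/\|u_j\|$. Then $E(\xi)^Tv(\xi)<0$ and $C(v(\xi))>0$. Consequently $\varphi_{\xi,v(\xi)}$ has a unique minimizer $r(\xi)$ on $[0,\infty)$, which is a simple root of its derivative. The map

$$\Phi(\xi)=\xi+r(\xi)v(\xi)$$

is thus smooth near the three vertices, and $\Phi(\xi_j)=\xi_{j+1}$.

LEMMA 5.2 *There are arbitrarily small compact neighbourhoods $U$ of $\xi_1$ such that $\Phi^3(U)\subset\operatorname{int}U$.*

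*Proof* Write $\xi^+=\Phi(\xi)$, $\Delta=\xi^+-\xi$ and $G=E(\xi^+)+Q\Delta$. The eigenvalue equation and the stationarity of (5.2) at $r(\xi)$ read

$$K(\xi)\Delta=\lambda(\xi)\Delta,\qquad G^T\Delta=0.$$

We differentiate at $\xi_j$ and denote variations by dots. If $e\perp u_j$ and $\Gamma_j$ is the gap between the eigenvalues of $K(\xi_j)$, then

$$\Gamma_j\,e^T\dot\Delta=-e^T\dot K\Delta,\qquad\Delta^T\left(K(\xi_{j+1})\dot\xi^+-Q\dot\xi\right)+G^T\dot\Delta=0.$$

The three gaps are $175$, $245$ and $350$. The three values of $G/35$ are $(0,\frac{579}2)$, $(-\frac{175}2,0)$ and $\frac{761}2(-1,1)$. The equations become

$$\begin{aligned}
j=1:\quad&\dot y^+-\dot y=\dot y,&&168\dot x^+-335\dot y+\tfrac{579}2\dot y=0;\\
j=2:\quad&\dot x^+-\dot x=\tfrac57\dot y,&&-175\dot x^++168\dot y^+-335\dot x+426\dot y-\tfrac{125}2\dot y=0;\\
j=3:\quad&\dot x^+-\dot y^+-\dot x+\dot y=\tfrac1{10}(12\dot x-7\dot y),\quad&&77\dot x^+-98\dot y^++335\dot x-91\dot y-\tfrac{761}{20}(12\dot x-7\dot y)=0.
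\end{aligned}$$

Solving them gives the Jacobians $J_j=D\Phi(\xi_j)$:

$$J_1=\begin{pmatrix}0&\frac{13}{48}\\[2pt]0&2\end{pmatrix},\qquad J_2=\begin{pmatrix}1&\frac57\\[2pt]\frac{85}{28}&-\frac{159}{112}\end{pmatrix},\qquad J_3=\begin{pmatrix}\frac{94}{21}&\frac5{12}\\[2pt]\frac{239}{105}&\frac{127}{60}\end{pmatrix}.$$

The first column of $J_2J_1$ is zero and the second is $(\frac{571}{336},-\frac{2711}{1344})^T$. The eigenvalues of $J_3J_2J_1$ are therefore 0 and

$$\frac{239}{105}\cdot\frac{571}{336}-\frac{127}{60}\cdot\frac{2711}{1344}=-\frac{5035}{12544}.$$

Both have modulus less than one. Hence $\Phi^3$ is a contraction near its fixed point $\xi_1$ in a suitable norm, and any small closed ball of that norm about $\xi_1$ serves as $U$. ∎

### 5.2. The Iteration in Three Variables

For $z>0$ we use the coordinates $(\xi,z)$ defined by $w=h\xi$, where $h=z^{p-1}$.

LEMMA 5.3 *Under the hypotheses of Theorem 5.1 there is a compact neighbourhood $V$ of $\{\xi_1,\xi_2,\xi_3\}$ such that, uniformly for $\xi\in V$ as $z\downarrow0$, we have $\|g\|=(\tau+o(1))h$, and one iteration leads from $(\xi,z)$ to*

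$$\xi^+=\Phi(\xi)+o(1),\qquad z^+=z-\frac{h^2}\tau\left(m(\xi)^T(\Phi(\xi)-\xi)+o(1)\right). \tag{5.5}$$

*Proof* Let $X=(h\xi,z)$ and $h'=(p-1)z^{p-2}$. Since $p\ge3$, we have $h'\to0$ and $h/h'\to0$. Differentiating (5.1) at $X$ gives $\nabla_wf=O(h^2)$, $\partial_zf=(\tau+o(1))h$ and

$$H=\begin{pmatrix}h\,(K(\xi)+o(1))&hh'\,(m(\xi)+o(1))\\hh'\,(m(\xi)+o(1))^T&h'\,(\tau+o(1))\end{pmatrix}.$$

In $H/h$ the off-diagonal blocks tend to zero and the last diagonal entry tends to $+\infty$. The leftmost eigenvalue of $H$ is therefore simple and equals $h(\lambda(\xi)+o(1))$. It has a unit eigenvector $d=(d_w,d_z)$ with $d_w=v(\xi)+o(1)$. The last row of the eigenvalue equation gives

$$d_z=-\frac h\tau\left(m(\xi)^Tv(\xi)+o(1)\right). \tag{5.6}$$

Because $\lambda(\xi)<-6$, inequality (2.4) holds and Step 4 is performed.

For bounded $t$, the last coordinate of $X+td$ is $z+O(ht)=z(1+o(1))$, so its $(p-1)$th power is $h(1+o(1))$. Take $t=hr$ with $r$ bounded. By (5.6), the term $\tau z^p/p$ changes by $-h^3r\,(m(\xi)^Tv(\xi)+o(1))$. The last term of (5.1) is $O(h^4)$. As $P$ is a cubic form, (5.2) yields

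$$h^{-3}\left(f(X+hrd)-f(X)\right)\to\varphi_{\xi,v(\xi)}(r), \tag{5.7}$$

uniformly for bounded $r$. Both sides are polynomials in $r$ of bounded degree, so their coefficients converge as well. In particular $g^Td<0$, and $d$ has the sign required by Condition 2.

We next locate the global minimizer on the ray. By coercivity there is a constant $T$ such that $f(X+td)>f(X)$ for $t\ge T$. For $h\le t\le T$ we discard the nonnegative last term of (5.1) at $X+td$ and obtain

$$f(X+td)-f(X)\ge C(d_w)\,t^3-O(ht^2).$$

Since $C(d_w)$ is positive and bounded away from zero, the right-hand side is positive for $t\ge Mh$, with $M$ a constant. Thus $\sigma_k\le Mh$, and (5.7) gives $\sigma_k=h(r(\xi)+o(1))$.

Recall that $\mu<4/9$ and $1/\beta\ge2$. If $V$ and $z$ are small enough, (5.3) and the convergence of the coefficients in (5.7) show that $\sigma_k$ is acceptable and $\sigma_k/\beta$ is not. Hence $\alpha_k=\sigma_k$, and (5.5) follows from (5.6). ∎

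*Proof of Theorem 5.1* Take $U$ from Lemma 5.2, so small that $U$, $\Phi(U)$ and $\Phi^2(U)$ lie in the interior of $V$. By (5.4) we may also assume that

$$\sum_{j=0}^2m(\Phi^j(\xi))^T\left(\Phi^{j+1}(\xi)-\Phi^j(\xi)\right)>0\qquad(\xi\in U).$$

Apply Lemma 5.3 three times. By compactness there are $\bar z,c',c''>0$ such that three iterations map each $(\xi,z)\in U\times(0,\bar z)$ to a point $(\hat\xi,\hat z)$ of the same set, with

$$c'z^{2p-2}\le z-\hat z\le c''z^{2p-2}.$$

At the two intermediate iterates the last coordinate is $z(1+o(1))$.

Start anywhere in the open set $\{(z^{p-1}\xi,z):\xi\in\operatorname{int}U,\ 0<z<\bar z\}$. Then $z_k\to0$, and $z_k^{-(2p-3)}$ increases by an amount between two positive constants in each cycle of three iterations. Thus $z_k\asymp k^{-1/(2p-3)}$ and the iterates tend to the origin. Since $\|g_k\|\asymp z_k^{p-1}$ and $(2p-3)/(p-1)=3-1/\theta$, both rates follow.

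It remains to verify the Łojasiewicz inequality. The gradient

$$\nabla C(w)=\tfrac12\left(7x^2-5y^2,\ y(7y-10x)\right)$$

vanishes only at $w=0$, so its norm is at least a constant times $\|w\|^2$. Near the origin, with $h=z^{p-1}$ of either sign, it follows that

$$\|\nabla_wf\|\ge c\|w\|^2-O(h^2),\qquad|\partial_zf|\ge\tau|h|-o(\|w\|^2+h^2).$$

Hence $\|g\|$ is at least a constant times $\|w\|^2+|h|$. On the other hand $|f|=O(\|w\|^3+|z|^p)$. As $3\theta\ge2$ and $p\theta=p-1$, we obtain $|f|^\theta=O(\|w\|^2+|h|)$. ∎

By Theorem 3.2(ii), any steepest descent run on (5.1) that converges to the origin has $N(\varepsilon)=O(\varepsilon^{-(2-1/\theta)})$. For $p=3$ this is $O(\varepsilon^{-1/2})$, against $\varepsilon^{-3/2}$ in Theorem 5.1. Letting $p$ grow shows that the exponent 2 in the bound $o(\varepsilon^{-2})$ for analytic functions cannot be lowered, even for polynomials in three variables.

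## 6. THE NORMALIZATION OF THE NEGATIVE CURVATURE DIRECTION

When $\nu=0$, the test credits $d_k$ with the model decrease over a unit length, although the step taken may have length of order $\varepsilon$. The next result shows by how much this length must be reduced. The oscillating term in its proof is a periodic version of the device used in [5].

THEOREM 6.1 *Let $\nu\in[0,1)$, and let $\beta,\mu,\tau,\sigma$ be any admissible values. For every sufficiently small $\varepsilon$ there are a coercive function of at most two variables and a starting point for which the algorithm with exact directions $d_k$ and Rule G has*

$$N(\varepsilon)\ge c\,\varepsilon^{-\max\{2,\,3-3\nu\}}.$$

*The constant $c>0$ and upper bounds on $L_1$, $L_2$ and $f_0-\inf f$ are independent of $\varepsilon$.*

*Proof* Let $\psi$ be as in (4.9). First take $f(u)=2\varepsilon\psi(u)$ and $u_0=1/\varepsilon$. While $u_k\ge0$ we have $|g_k|=2\varepsilon$, $d_k=0$ and $|u_{k+1}-u_k|\le2c_2\varepsilon$. Hence $N(\varepsilon)\ge1/(2c_2\varepsilon^2)$, which settles the case $\nu\ge1/3$.

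Now let $\nu<1/3$. Fix a positive multiple $R$ of $2\pi$ with $\mu R^2(1-\beta)>4\beta^2$, and put $A=\mu R/(2-2\mu)$. Let $h$ be the smallest number of the form $\sigma\beta^j/R$ with $\tau h/2>(3\varepsilon)^{1-\nu}$, so that $h\asymp\varepsilon^{1-\nu}$. Define

$$f(u,y)=h^3\cos(u/h)+Ah^2\psi(u)+\tfrac12y^2.$$

Start at $y_0=2\varepsilon$, with $u_0$ the first multiple of $2\pi h$ beyond $h^{-2}$. The second and third derivatives of $f$, and $f_0-\inf f$, are bounded independently of $\varepsilon$.

Consider a point with $y=2\varepsilon$, $u\ge\sigma$ and $u\in2\pi h\mathbb Z$. There

$$g=(Ah^2,2\varepsilon),\qquad H=\operatorname{diag}(-h,1),\qquad d=(-1,0).$$

Since $h^2=o(\varepsilon)$, we have $2\varepsilon\le\|g\|\le3\varepsilon$, and (2.4) holds by the choice of $h$. A steplength $t=hr\le\sigma$ is acceptable exactly when

$$\tfrac12\mu\,r(r-R)\le1-\cos r.$$

This is true for $r=R$ and false for $r\ge R/\beta$. Step 4 therefore returns $Rh$ and leads to a point of the same kind, until $u<\sigma$. Consequently

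$$N(\varepsilon)\ge\frac{h^{-2}-\sigma}{Rh}\ge c\,\varepsilon^{-(3-3\nu)}.\qquad∎$$

Together with Theorem 3.2, this shows that the bound $O(\varepsilon^{-2})$ holds throughout the Lipschitz class if and only if $\nu\ge1/3$. Second-order convergence is retained for all these values of $\nu$. At $\nu=1/3$ the curvature term in the test in effect weighs $|d_k^TH_kd_k|^3$ against $\|g_k\|^2$. This is the balance that Curtis and Robinson [7] reach through estimates of Lipschitz constants.

The first example in the proof never invokes the test. No change to the test alone can therefore bring the exponent below 2.

## 7. CONCLUSIONS

The worst-case order of the adaptive linesearch algorithm for finding a small gradient is $\varepsilon^{-3}$. It is not improved by exact eigenvectors, by any choice of the Newton-type direction, or by bounds on higher derivatives. For $\beta\le1/2$ it is not improved by exact linesearches either. With exact linesearches, the same loss of a factor $1/\varepsilon$ occurs on fixed polynomials from open sets of starting points. Inserting the factor $\min\{1,\|g_k\|\}^{1/3}$ in the selection test removes the loss.

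These are worst-case statements, and they do not conflict with the favourable experiments of [8]. We have not decided whether the rate of Theorem 5.1 can occur on a fixed polynomial under Rule G, nor whether three variables are needed in Theorem 4.1.

## References

[1] Absil, P.-A., Mahony, R. and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, **16**, 531–547.

[2] Attouch, H. and Bolte, J. (2009). On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, **116**, 5–16.

[3] Carmon, Y., Duchi, J. C., Hinder, O. and Sidford, A. (2017). "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. In: *Proceedings of the 34th International Conference on Machine Learning*.

[4] Cartis, C., Gould, N. I. M. and Toint, Ph. L. (2010). On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, **20**, 2833–2852.

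[5] Cartis, C., Gould, N. I. M. and Toint, Ph. L. (2012). Complexity bounds for second-order optimality in unconstrained optimization. *Journal of Complexity*, **28**, 93–108.

[6] Cartis, C., Gould, N. I. M. and Toint, Ph. L. (2018). Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization. In: *Proceedings of the International Congress of Mathematicians*, Rio de Janeiro.

[7] Curtis, F. E. and Robinson, D. P. (2019). Exploiting negative curvature in deterministic and stochastic optimization. *Mathematical Programming*, **176**, 69–94.

[8] Gould, N. I. M., Lucidi, S., Roma, M. and Toint, Ph. L. (2000). Exploiting negative curvature directions in linesearch methods for unconstrained optimization. *Optimization Methods and Software*, **14**, 75–98.

[9] Łojasiewicz, S. (1965). *Ensembles semi-analytiques*. Lecture notes, IHES, Bures-sur-Yvette.

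[10] McCormick, G. P. (1977). A modification of Armijo's step-size rule for negative curvature. *Mathematical Programming*, **13**, 111–115.

[11] Moré, J. J. and Sorensen, D. C. (1979). On the use of directions of negative curvature in a modified Newton method. *Mathematical Programming*, **16**, 1–20.

[12] Olivares, A., Moguerza, J. M. and Prieto, F. J. (2008). Nonconvex optimization using negative curvature within a modified linesearch. *European Journal of Operational Research*, **189**, 706–722.

[13] Royer, C. W. and Wright, S. J. (2018). Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization. *SIAM Journal on Optimization*, **28**, 1448–1477.

[14] Yu, Y., Xu, P. and Gu, Q. (2018). Third-order smoothness helps: faster stochastic optimization algorithms for finding local minima. In: *Advances in Neural Information Processing Systems*, **31**.

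[15] Zeng, H., Liu, Y., Ouyang, W. and Milzarek, A. (2026). A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection. arXiv:2601.01575.
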